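\documentclass[11pt,letterpaper]{article}

\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Mean first exit times of well-conditioned Ornstein--Uhlenbeck\\ processes, uniformly in dimension and radius}
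\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kersting, Orvieto, Proske and Lucchi showed that, as the dimension $d$ grows, an isotropic Ornstein--Uhlenbeck process (OUP) has asymptotically the same mean first exit time (MFET) from a ball of fixed radius as Brownian motion. We estimate the MFET for every radius $L$, and for OUPs that need be neither isotropic nor reversible. We assume that the process starts at the center and that the drift matrix, the diffusion matrix, the inverse diffusion matrix and the stationary covariance $\Sigma$ have operator norm at most $\kappa$. Our constants depend only on $\kappa$.

The radius $R=\sqrt{\tr\Sigma}$ is critical. Below $R$, the MFET is the time at which the mean squared norm reaches $L^2$. Within a bounded distance of $R$, it equals an explicit time $t_*$ of order $\log d$, up to a bounded error. Above this window, it is $t_*$ plus the reciprocal of an explicit boundary flux, and the time after $t_*$ is approximately exponential. On both sides of the window the relative error is $O(|L-R|^{-2})$, in every dimension. This gives an asymptotic equivalent of the MFET as $d\to\infty$ that is uniform over all $L>0$. For uniformly contracting drifts, the equivalence with Brownian motion holds if and only if $L=o(\sqrt d)$.
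\end{abstract}

\section{Introduction}

A general $d$-dimensional Ornstein--Uhlenbeck process (OUP) solves the linear SDE
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=-AX_t\dd t+D^{1/2}\dd B_t ,
\end{equation}
where $B_t$ is a standard Brownian motion (BM) in $\R^d$, the matrix $D$ is symmetric positive definite, and the eigenvalues of the real matrix $A$ have positive real parts. Its stationary law is $\mu=\mathcal N(0,\Sigma)$, where $A\Sigma+\Sigma A^\tp=D$. We study
\[
\tau_L:=\inf\{t\ge0:|X_t|\ge L\}
\]
and the mean first exit time (MFET) $\E^x\tau_L$, where $x\in\R^d$ is the starting point. Equation~\eqref{eq:sde} arises whenever a noisy system is linearized at a stable equilibrium. In such models $d$ is often large, and $A$ and $D$ are seldom multiples of the identity.

In the isotropic case $A=\theta I$, $D=\sigma^2I$, the norm $|X_t|$ is a one-dimensional diffusion and the MFET is a known double integral \citep{GJ08,Gre15}. From this integral, \citet[Theorem~7 and Corollary~8]{KOPL23} derived upper and lower bounds which imply
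\begin{equation}\label{eq:kopl}
\E^x\tau_L\sim\frac{L^2-|x|^2}{\sigma^2d}\qquad\text{as }d\to\infty\text{ with }L,|x|,\theta,\sigma\text{ fixed.}
\end{equation}
A ball of fixed radius is much smaller than the typical stationary distance from the origin, which is of order $\sqrt d$. On the latter scale their lower bound stays bounded while their upper bound grows exponentially in $d$. They point out that the drift should matter there.

Without isotropy the norm is in general not Markov. The sharp results we know of in this case keep $d$ fixed and let $L\to\infty$, which is equivalent to letting the noise vanish. They come from the extreme value theory of chi-square processes \citep{Pit94}, from spectral estimates for reversible diffusions \citep{Kun02}, and from Eyring--Kramers formulas for non-reversible diffusions \citep{LMN23,LMN25}. Remark~\ref{rmk:prior} gives a comparison.

We prove a non-asymptotic theorem that covers both limits and the range between them. Its standing assumption is that, for some $\kappa\ge1$,
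\begin{equation}\label{eq:H}
\|A\|\le\kappa,\qquad \kappa^{-1}I\preceq D\preceq\kappa I,\qquad\|\Sigma\|\le\kappa .
\end{equation}
The matrices need not commute, and $A$ need not be normal. If $A+A^\tp\succeq aI$ with $a>0$, then $\|\Sigma\|\le\|D\|/a$. Every isotropic OUP with $\theta>0$ satisfies \eqref{eq:H} with $\kappa=1$ once time is measured in units of $1/\theta$ and length in units of $\sigma/\sqrt\theta$.

\paragraph{Contributions} Under assumption \eqref{eq:H}, and with $R:=\sqrt{\tr\Sigma}$, we
\begin{enumerate}
\item[(i)] determine $\E^0\tau_L$ for all $d$ and $L$, with bounded additive error in a window of bounded width around $L=R$ and relative error $O(|L-R|^{-2})$ outside it (Theorem~\ref{thm:main}),
\item[(ii)] show that, from the origin, $\tau_L$ is nearly deterministic well below the window and nearly a shifted exponential variable well above it (Theorem~\ref{thm:main}),
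\item[(iii)] deduce an equivalent of $\E^0\tau_L$ for $d\to\infty$ that is uniform over all radii (Corollary~\ref{cor:uniform}), and
\item[(iv)] extend \eqref{eq:kopl} to $L=o(\sqrt d)$, for all starting points, and show that this range cannot be enlarged when $A+A^\tp\succeq\kappa^{-1}I$ (Corollary~\ref{cor:BM}).
\end{enumerate}

\subsection{Structure of paper}

Three sections prepare the tools. Section~\ref{sec:norm} controls the squared norm of the OUP, Section~\ref{sec:avp} puts the boundary value problem for the MFET in weak form, and Section~\ref{sec:local} gives dimension-free density estimates for Gaussian quadratic forms. Section~\ref{sec:mfet} states and proves the main theorem, and Section~\ref{sec:scaling} draws the consequences for $d\to\infty$. Section~\ref{sec:discussion} discusses interpretation and limitations, and Section~\ref{sec:conclusion} concludes.

Throughout, $c,C>0$ depend only on $\kappa$ and on any subscripts shown, and may change from line to line. The same holds for the constants implicit in $O(\cdot)$ and $\asymp$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_n$ for the $L^n$ norm of a random variable. The density of $\mu$ is also denoted by $\mu$. We often use that a polynomial $P$ of degree at most $k$ in a Gaussian vector satisfies
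\begin{equation}\label{eq:hyper}
\|P\|_n\le C_{k,n}\|P\|_1\qquad(n\ge1),
\end{equation}
with a constant that depends only on $k$ and $n$ \citep[Chapter~5]{Jan97}.

\section{The squared norm of the Ornstein--Uhlenbeck process}\label{sec:norm}

If $v$ is a unit eigenvector of $\Sigma$ with eigenvalue $a$, then $\kappa^{-1}\le v^\tp Dv=2a\,v^\tp Av\le2a\kappa$. Hence $\Sigma\succeq cI$ and $R\asymp\sqrt d$. For $y_t=e^{-tA^\tp}y$ we have
\begin{equation}\label{eq:lyap}
-\frac{\mathrm d}{\mathrm dt}\,y_t^\tp\Sigma y_t=y_t^\tp Dy_t\asymp y_t^\tp\Sigma y_t ,
\end{equation}
so $\|e^{-tA}\|\le Ce^{-ct}$. The process started at $0$ has covariance $\int_0^te^{-rA}De^{-rA^\tp}\dd r=\Sigma-e^{-tA}\Sigma e^{-tA^\tp}$, whose norm is at most $C\min(t,1)$. Put
\[
\delta(t):=\tr\big(e^{-tA}\Sigma e^{-tA^\tp}\big),\qquad m(t):=\E^0|X_t|^2=R^2-\delta(t).
\]
Summing \eqref{eq:lyap} over an orthonormal basis, and then differentiating or integrating, gives for $t,r\ge0$
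\begin{equation}\label{eq:m}
m'\asymp\delta,\qquad|m''|\le C\delta,\qquad e^{-Cr}\le\frac{\delta(t+r)}{\delta(t)}\le e^{-cr},\qquad m(t)\asymp d\min(t,1).
\end{equation}
For $0\le L<R$ we can therefore define $t_L$ and $t_*$ by
\begin{equation}\label{eq:tL}
m(t_L)=L^2,\qquad t_*:=t_{(R-1)_+}.
\end{equation}
Since $\delta(t_*)\asymp R$, we have $c\log d-C\le t_*\le C\log d+C$.

We couple all initial conditions. Let $X^0$ start at $0$ and let $\xi\sim\mu$ be independent of $B$. Then $X^x_t=X^0_t+e^{-tA}x$ is the OUP started at $x$, and $Y_t=X^0_t+e^{-tA}\xi$ is stationary. Define
\[
N^x_t:=|X^x_t|^2-\E|X^x_t|^2,\qquad\Delta^x_t:=\sup_{r\ge t}\big||Y_r|^2-|X^x_r|^2\big|,\qquad\delta_x(t):=\delta(t)+|e^{-tA}x|^2 .
\]
By It\^o's formula,
\begin{equation}\label{eq:ito}
\mathrm dN^0_t=G_t\dd t+2(X^0_t)^\tp D^{1/2}\dd B_t,\qquad G_t:=\tr D-2(X^0_t)^\tp AX^0_t-m'(t),
\end{equation}
and $\E G_t=0$.

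\begin{lemma}\label{lem:conc}
Let $n\ge2$, $t,r\ge0$ and $t\le t'\le t+1$. Then
\begin{align}
\|G_t\|_n&\le C_n\sqrt d\,\min(t,1),\label{eq:G}\\
\Big\|\sup_{[t,t']}|N^x|\Big\|_n&\le C_n\big(\sqrt d\,\min(t',1)+|x|\big),\label{eq:N}\\
\E\Delta^x_{t+r}&\le Ce^{-cr}\big(\delta_x(t)+\delta_x(t)^{1/2}\big).\label{eq:Delta}
\end{align}
\end{lemma}

\begin{proof}
If $Z\sim\mathcal N(0,K)$ and $F$ is a matrix, then $\Var(Z^\tp FZ)\le2d\|K\|^2\|F\|^2$. With \eqref{eq:hyper}, this proves \eqref{eq:G} and the same bound for $\|N^0_t\|_n$. By the Burkholder--Davis--Gundy inequality, the supremum of the martingale increment in \eqref{eq:ito} over $[t,t']$ has $L^n$ norm at most $C_n((t'-t)\,d\min(t',1))^{1/2}$. Since $t'-t\le\min(t',1)$, this proves \eqref{eq:N} for $x=0$.

For a deterministic vector $v$, put $v_t=e^{-tA}v$. Then
\[
\mathrm d\langle v_t,X^0_t\rangle=-\langle(A+A^\tp)v_t,X^0_t\rangle\dd t+v_t^\tp D^{1/2}\dd B_t .
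\]
On $[t,t+1]$, the initial value and the drift are centered Gaussian variables of variance at most $C|v_t|^2$, and the quadratic variation is at most $C|v_t|^2$. Hence
\begin{equation}\label{eq:cross}
\Big\|\sup_{t\le r\le t+1}|\langle v_r,X^0_r\rangle|\Big\|_n\le C_n|v_t| .
\end{equation}
Since $N^x_t=N^0_t+2\langle e^{-tA}x,X^0_t\rangle$, we get \eqref{eq:N} for all $x$.

Finally, $|X^0_r+v_r|^2-|X^0_r|^2=|v_r|^2+2\langle v_r,X^0_r\rangle$. Apply \eqref{eq:cross} with $v=x$ and, conditionally on $\xi$, with $v=\xi$. As $\E|e^{-tA}\xi|^2=\delta(t)$, the supremum of $\big||Y|^2-|X^x|^2\big|$ over $[t,t+1]$ has mean at most $C(\delta_x(t)+\delta_x(t)^{1/2})$. Summing over consecutive unit intervals and using $\delta_x(t+r)\le Ce^{-cr}\delta_x(t)$ gives \eqref{eq:Delta}.
\end{proof}

\section{The Andronov--Vitt--Pontryagin problem in weak form}\label{sec:avp}

Let $\Omega_L=\{|x|<L\}$. Let $\cC_L$ be the space of functions that are smooth on $\overline\Omega_L$ and vanish on $\partial\Omega_L$, extended by zero to Lipschitz functions on $\R^d$. With $M:=A\Sigma$, so that $M+M^\tp=D$, the generator and its formal adjoint in $L^2(\mu)$ are
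\[
\cL f=\tfrac12\tr(D\nabla^2f)-Ax\cdot\nabla f=\mu^{-1}\operatorname{div}(\mu M^\tp\nabla f),\qquad\cL^*f=\mu^{-1}\operatorname{div}(\mu M\nabla f).
\]
For $f,g\in\cC_L$, integration by parts gives
\begin{equation}\label{eq:form}
\cE(f,g):=\int\nabla f^\tp M\nabla g\dd\mu=-\int_{\Omega_L}g\,\cL f\dd\mu=-\int_{\Omega_L}f\,\cL^*g\dd\mu .
\end{equation}
This form need not be symmetric, but $\cE(f):=\cE(f,f)=\frac12\int\nabla f^\tp D\nabla f\dd\mu$.

By the Andronov--Vitt--Pontryagin formula \citep[Section~4.4]{Sch10} and elliptic regularity, $u(x):=\E^x\tau_L$ belongs to $\cC_L$ and solves $\cL u=-1$ in $\Omega_L$. Therefore
\begin{equation}\label{eq:avp}
\cE(u,g)=\int g\dd\mu\qquad\text{for all }g\in\cC_L .
\end{equation}
For small balls, an elementary argument already suffices.

\begin{lemma}\label{lem:small}
For all $|x|<L$,
\[
\left|\frac{L^2-|x|^2}{\tr D\;\E^x\tau_L}-1\right|\le\frac{2\|A\|L^2}{\tr D}.
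\]
\end{lemma}

\begin{proof}
Dynkin's formula gives $L^2-|x|^2=\E^x\int_0^{\tau_L}(\tr D-2X_t^\tp AX_t)\dd t$, and $|X_t^\tp AX_t|\le\|A\|L^2$ before $\tau_L$.
\end{proof}

For large balls we use the Gaussian Poincar\'e, logarithmic Sobolev and concentration inequalities \citep{Gro75,BGL14}. For Lipschitz $f$ and $r\ge0$, they give
\begin{equation}\label{eq:gauss}
\Var_\mu f\le2\kappa^2\cE(f),\qquad\Ent_\mu(f^2)\le4\kappa^2\cE(f),\qquad\mu(|x|\ge R+r)\le e^{-r^2/(2\kappa)} .
\end{equation}
Let $S_L(t):=\P^\mu(\tau_L>t)$ be the survival function of the stationary process.

\begin{lemma}\label{lem:fi}
Let $L>0$ and $\bar u:=\int u\dd\mu=\E^\mu\tau_L$.
\begin{enumerate}
\item[(i)] If $w\in\cC_L$, $\int w\dd\mu=0$ and $0<\mu(\Lambda)<1$, then $\int_\Lambda w^2\dd\mu\le C\cE(w)/\log(1/\mu(\Lambda))$.
\item[(ii)] $S_L(t)\le\exp(-c\,\mu(|x|\ge L)\,t)$ for all $t\ge0$.
\item[(iii)] $|S_L(t)-e^{-t/\bar u}|\le C\bar u^{-1/2}$ for all $t\ge0$.
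\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply the entropy inequality $\int w^2g\dd\mu\le\Ent_\mu(w^2)+\int w^2\dd\mu\,\log\int e^g\dd\mu$ to $g=\mathbf 1_\Lambda\log(1/\mu(\Lambda))$, for which $\int e^g\dd\mu\le2$. Then use the first two inequalities in \eqref{eq:gauss}.

(ii) Let $\beta=\mu(|x|\ge L)$. For $f\in\cC_L$, Cauchy--Schwarz gives $\beta\int f^2\dd\mu\le\Var_\mu f\le C\cE(f)$. For $t>0$, the function $f_t(x)=\P^x(\tau_L>t)$ lies in $\cC_L$ and solves $\partial_tf_t=\cL f_t$ in $\Omega_L$. Thus $\frac{\mathrm d}{\mathrm dt}\int f_t^2\dd\mu=-2\cE(f_t)\le-2c\beta\int f_t^2\dd\mu$. The claim follows from $S_L(t)^2\le\int f_t^2\dd\mu$ and $f_t\le1$.

(iii) By \eqref{eq:gauss} and \eqref{eq:avp}, $\Var_\mu u\le C\cE(u)=C\bar u$. The Markov property and stationarity give
\[
F(t):=\int_t^\infty S_L(r)\dd r=\E^\mu[u(X_t);\tau_L>t]=\bar uS_L(t)+\epsilon(t),\qquad|\epsilon(t)|\le C\bar u^{1/2}.
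\]
So $F'=-(F-\epsilon)/\bar u$ and $F(0)=\bar u$, whence $|F(t)-\bar ue^{-t/\bar u}|\le\sup|\epsilon|$. Insert this into $S_L=(F-\epsilon)/\bar u$.
\end{proof}

\section{Gaussian quadratic forms near their mean}\label{sec:local}

Let $g$ be a standard Gaussian vector in $\R^d$, let $a_1,\dots,a_d>0$, and put
\[
W=\sum_ja_jg_j^2,\qquad\ell=\sum_ja_j,\qquad b=\Big(\sum_ja_j^2\Big)^{1/2}\le\ell,\qquad\eta=\frac{\max_ja_j}{b}.
\]
For a polynomial $P$, let $p_P$ be the density of the signed measure $\E[P(g);W\in\mathrm dq]$. Polar coordinates show that $p_P$ is smooth on $(0,\infty)$ and that it vanishes at infinity together with its derivatives. The next lemma places no condition on the weights. This matters because we apply it to a tilted covariance whose condition number is not bounded.

\begin{lemma}\label{lem:local}
With absolute constants $c,C>0$, the following hold.
\begin{enumerate}
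\item[(i)] If $\deg P\le4$, $k\in\{0,1,2\}$ and $q\ge\ell-b/2$, then $|p_P^{(k)}(q)|\le C\|P\|_2\,b^{-k-1}$.
\item[(ii)] If $P=1$ or $P=g_i^2$, then $|\sqrt{4\pi}\,b\,p_P(\ell)-1|\le C\eta^2$ and $b^2|p_P'(\ell)|\le C\eta$.
\item[(iii)] $p_1(\ell)\ge c/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, assume $b=1$. Then $a_j\le1$ for all $j$.

\emph{Part (i):} Let $\Gamma=\sum_ja_j^2g_j^2$. For $y\ge0$ we have $e^{-2y}\le1-2y+2y^2$, and hence
\[
e^{2y}(1-2y+4y^2)\ge1+2y^2e^{2y}\ge e^{2\min(y,y^2)} .
\]
For $y\le1$, the last step uses $e^v\le1+ve^v$ with $v=2y^2$. Let $t\ge1$ and $y_j=ta_j$, so that $\min(y_j,y_j^2)\ge ta_j^2$. Then
\[
\E e^{t(W-\ell)-2t^2\Gamma}=\prod_je^{-y_j}(1-2y_j+4y_j^2)^{-1/2}\le e^{-t}.
\]
For $\varepsilon\le1/8$, Markov's inequality with $t=1/(8\varepsilon)$ gives
\[
\P(\Gamma\le\varepsilon,\ W\ge\ell-\tfrac12)\le e^{-t/2+2t^2\varepsilon}=e^{-1/(32\varepsilon)} .
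\]
Consequently
\begin{equation}\label{eq:negmom}
\E[\Gamma^{-n};W\ge\ell-\tfrac12]\le C_n\qquad\text{for every }n\ge1 .
\end{equation}

Let $\cK=\sum_ja_jg_j\partial_j$. Then $\cK W=2\Gamma$, and Gaussian integration by parts gives $\E[\cK F]=\E[(W-\ell)F]$ for $F\in C_c^\infty(\R^d)$. Take $F=\psi(W)\Phi/(2\Gamma)$, where $\psi\in C_c^\infty((\ell-\frac12,\infty))$ and $\Phi$ is smooth away from the origin. We obtain
\[
\E[\Phi\,\psi'(W)]=\E[\psi(W)\,\cT\Phi],\qquad\cT\Phi:=(W-\ell-\cK)\frac{\Phi}{2\Gamma}.
\]
For a polynomial $P$ and an integer $n\ge0$,
\[
\cT\frac{P}{\Gamma^n}=\frac{\Gamma(W-\ell)P-\Gamma\,\cK P+(n+1)P\,\cK\Gamma}{2\Gamma^{n+2}} .
\]
Here $\E\Gamma=1$, $\|W-\ell\|_2=\sqrt2$, $0\le\cK\Gamma\le2\Gamma$ and $|\cK P|^2\le\Gamma|\nabla P|^2$. The Hermite expansion gives $\E|\nabla P|^2\le(\deg P)\|P\|_2^2$. By H\"older's inequality, \eqref{eq:hyper} and induction, if $\deg P\le4$ then $\cT^kP=P_k/\Gamma^{2k}$ for a polynomial $P_k$ with $\deg P_k\le4+4k$ and $\|P_k\|_2\le C_k\|P\|_2$. Now \eqref{eq:negmom} yields $|\E[P\psi^{(k)}(W)]|\le C_k\|P\|_2\sup|\psi|$, that is,
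\[
\int_{\ell-1/2}^\infty|p_P^{(k)}(q)|\dd q\le C_k\|P\|_2 .
\]
Since $|p_P^{(k)}(q)|\le\int_q^\infty|p_P^{(k+1)}|$, this proves (i).

\emph{Part (ii):} For $\eta>1/4$ the claim follows from (i), so let $\eta\le1/4$. The function $\chi(t)=\E[Pe^{\mathrm it(W-\ell)}]$ equals $\prod_je^{-\mathrm ita_j}(1-2\mathrm ita_j)^{-1/2}$ if $P=1$, and has the extra factor $(1-2\mathrm ita_i)^{-1}$ if $P=g_i^2$. Since $16a_j^2\le1$, we have $1+4t^2a_j^2\ge(1+t^2/4)^{16a_j^2}$. Thus $|\chi(t)|$, like $e^{-t^2}$, is at most $(1+t^2/4)^{-4}$. The bounds $|\log(1+y)-y|\le y^2/2$ for $y\ge0$ and $|\arctan y-y|\le|y|^3/3$ give
\[
\big|\log|\chi(t)|+t^2\big|\le C\eta^2(t^2+t^4),\qquad|\arg\chi(t)|\le C\eta(|t|+|t|^3).
\]
Therefore
\[
|\operatorname{Re}\chi(t)-e^{-t^2}|\le\frac{C\eta^2(1+t^6)}{(1+t^2/4)^4},\qquad|t\operatorname{Im}\chi(t)|\le\frac{C\eta(1+t^4)}{(1+t^2/4)^4}.
\]
By Fourier inversion, $2\pi p_P(\ell)=\int\operatorname{Re}\chi\dd t$ and $2\pi p_P'(\ell)=\int t\operatorname{Im}\chi\dd t$. This proves (ii).

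\emph{Part (iii):} If $\eta$ is below a small absolute constant $\eta_0$, use (ii). Otherwise we may assume $a_1\ge\eta_0$. The variable $U=\sum_{j\ge2}a_j(g_j^2-1)$ is centered, with $\E U^2\le2$ and $\E U^4\le15(\E U^2)^2$. Hence $\|U\|_2/\sqrt{15}\le\E|U|\le2\|U\|_2\,\P(U\le0)^{1/2}$, so $\P(U\le0)\ge1/60$; this is trivial if $U=0$. Chebyshev's inequality then gives $\P(-16\le U\le0)\ge1/120$. The density of $a_1g_1^2$ is at least $c$ on $(0,18]$, and $W-\ell=a_1g_1^2-a_1+U$. By convolution and continuity, $p_1\ge c$ on $[\ell,\ell+1]$.
\end{proof}

\section{Mean first exit time of the general OUP}\label{sec:mfet}

Besides the times $t_L$ and $t_*$ from \eqref{eq:tL}, the main theorem involves the boundary flux
\begin{equation}\label{eq:flux}
\lambda_L:=\int_{|x|=L}\frac{2x^\tp Ax-\tr D}{2L}\,\mu(x)\,\mathrm dS(x),
\end{equation}
where $\mathrm dS$ is surface measure. It is the stationary density of $|X|^2$ at $L^2$, multiplied by the conditional mean of the inward drift of $|X|^2$ on that sphere.

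\begin{theorem}\label{thm:main}
For every $\kappa\ge1$ there are $z_0,C\ge1$ such that the following holds for all $d\ge1$, all $A,D$ satisfying \eqref{eq:H}, and all $L>0$.
\begin{enumerate}
\item[(a)] If $L\le R-1$ and $X_0=0$, then, with $\varepsilon:=\dfrac{(L/R)^2}{R-L}$,
\[
|\E^0\tau_L-t_L|\le C\varepsilon^2,\qquad\|\tau_L-t_L\|_4\le C\varepsilon .
\]
\item[(b)] If $R-1\le L\le R+z_0$, then $\E^0|\tau_L-t_*|\le C$.
\item[(c)] If $L\ge R+z_0$, then $\lambda_L>0$ and
\[
\big|\lambda_L(\E^0\tau_L-t_*)-1\big|+\sup_{r\ge0}\big|\P^0(\tau_L>t_*+r)-e^{-\lambda_Lr}\big|\le\frac{C}{(L-R)^2}.
\]
\item[(d)] If $L\ge R+z_0$ and $\sup_{t\ge0}\E^x|X_t|^2\le(1-\alpha)L^2$ for some $\alpha\in(0,1)$, then
\[
|\lambda_L\E^x\tau_L-1|\le C_\alpha L^{-2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to prior work]\label{rmk:prior}
The bounds of \citet[Theorem~7]{KOPL23} concern the isotropic case. For $x=0$ and fixed $\theta,\sigma$, they determine the MFET asymptotically only when $L=O(\sqrt{\log d})$. In the isotropic case one can also study larger radii through the exact formula of \citet{GJ08} and \citet{Gre15}. That formula rests on the radial reduction, which is not available for \eqref{eq:sde}.

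For fixed $d$ and $D=I$, \citet[Theorem~1]{LMN25} give a full small-noise expansion of the MFET; see also \citet{LMN23}. They allow nonlinear drifts and general domains, which we do not. Their constants depend on the dimension and on the drift, and their non-degeneracy assumption requires, in our setting, that the largest eigenvalue of $\Sigma$ be simple. Parts (c) and (d) are uniform in $d$ and need no such assumption.

Several ideas in the proof are borrowed. Expressing an exit rate as a boundary integral of drift times stationary density is a classical heuristic \citep{MS77,Ald89}. \citet{Kun02} estimates the Dirichlet eigenvalue of large balls, for reversible diffusions in fixed dimension, by radial test functions and Temple's inequality. Proposition~\ref{prop:stat} likewise uses a radial test function and an error quadratic in its residual. Lemma~\ref{lem:fi}(iii) is in the spirit of \citet{AB92}. The exponential tilt is the saddlepoint method of \citet{Dan54}, and the integration by parts in Lemma~\ref{lem:local} is that of Malliavin calculus \citep{Nua06}. Related dimension-free bounds on the maximum of $p_1$ are due to \citet{BNU20}. Uniformity in $d$ and $L$ comes here from three facts: the residual of the test function is exactly centered under the tilted law, Lemma~\ref{lem:local} holds for all weights, and the logarithmic Sobolev inequality gains a factor $(L-R)^{-1}$ where the residual is concentrated.
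\end{remark}

We first treat the stationary process and then pass to a fixed starting point.

\subsection{Exit from equilibrium}

In this subsection $z:=L-R\ge1$ and $\ell:=L^2$. For $0\le r<1/(2\|\Sigma\|)$ put $\Sigma_r=(\Sigma^{-1}-2rI)^{-1}$. The function $r\mapsto\tr\Sigma_r$ is convex and increases from $R^2$ to $\infty$. Define $s$, $H$ and $h$ by
\begin{equation}\label{eq:tilt}
\tr\Sigma_s=L^2,\qquad H:=sL^2+\tfrac12\log\det(I-2s\Sigma),\qquad h(x):=e^{s(|x|^2-\ell)} .
\end{equation}
With $\mu_s=\mathcal N(0,\Sigma_s)$, we have
\begin{equation}\label{eq:change}
h\dd\mu=e^{-H}\dd\mu_s .
\end{equation}

\begin{proposition}\label{prop:stat}
We have $S_{R+1}(t)\le e^{-ct}$. Moreover, there is $z_1=z_1(\kappa)$ such that, for $z\ge z_1$ and $t\ge0$,
\begin{gather}
ce^{-Cz^2}\le\lambda_L\le Ce^{-cz^2},\qquad S_L(t)\le e^{-c\lambda_Lt/z^2},\label{eq:size}\\
|\lambda_{\sqrt q}/\lambda_L-1|\le Cz^{-2}\qquad\text{whenever }|q-L^2|\le Lz^{-3},\label{eq:stable}\\
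|\lambda_L\E^\mu\tau_L-1|+|S_L(t)-e^{-\lambda_Lt}|\le Cz^{-2}.\label{eq:stat}
\end{gather}
\end{proposition}

\begin{proof}
\emph{First step: the parameters.} From $\Sigma_s-\Sigma=2s\Sigma\Sigma_s$ we get $zL\asymp\ell-R^2\asymp s\ell$. Also $H=\int_0^s(\ell-\tr\Sigma_r)\dd r$, which by convexity lies between $s(\ell-R^2)/2$ and $s(\ell-R^2)$. The number $b:=\|\Sigma_s\|_F$ satisfies $b\ge\ell/\sqrt d\ge cL$ and $b\le\|\Sigma\|_F+\tr(\Sigma_s-\Sigma)\le CzL$. In summary,
\begin{equation}\label{eq:par}
s\asymp z/L,\qquad H\asymp z^2,\qquad cz\le sb\le Cz^2 .
\end{equation}
Work in an orthonormal eigenbasis of $\Sigma$ and write $x=\Sigma_s^{1/2}g$. Under $\mu_s$, the variable $|x|^2$ is then the form $W$ of Section~\ref{sec:local}, with the eigenvalues of $\Sigma_s$ as weights. Let $p:=p_P$ for $P=x^\tp Dx$. Since $\kappa^{-1}W\le P\le\kappa W$, Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:p}
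p(\ell)\asymp\ell/b,\qquad|p^{(k)}(q)|\le Cb^{-k}p(\ell)\quad\text{for }k\le2,\ q\ge\ell-b/2 .
\end{equation}
Put $\lambda^\circ:=2se^{-H}p(\ell)$. By \eqref{eq:par} and \eqref{eq:p},
\begin{equation}\label{eq:lam0}
\lambda^\circ\asymp\frac{z^2e^{-H}}{sb},\qquad ce^{-H}\le\lambda^\circ\le Cze^{-H}.
\end{equation}
Lemma~\ref{lem:local}(i) and (iii) also give $p_1\ge c/b$ on $[\ell,\ell+cb]$. Hence
\begin{equation}\label{eq:beta}
\mu(|x|\ge L)=e^{-H}\int_0^\infty e^{-sy}p_1(\ell+y)\dd y\ge\frac{ce^{-H}}{sb}\ge\frac{c\lambda^\circ}{z^2}.
\end{equation}
For $z=1$ the right side is at least $c$, so Lemma~\ref{lem:fi}(ii) proves the first claim.

\emph{Second step: the flux.} By the coarea formula, $q\mapsto\lambda_{\sqrt q}$ is the density of the image of $(2x^\tp Ax-\tr D)\dd\mu$ under $x\mapsto|x|^2$. By \eqref{eq:change}, the image of $x^\tp Dx\dd\mu$ has density $f(q)=e^{-H-s(q-\ell)}p(q)$. If $\psi'\in C_c^\infty((0,\infty))$, stationarity gives
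\[
0=\int\cL\big[\psi(|x|^2)\big]\dd\mu=\int_0^\infty\big(2\psi''(q)f(q)-\psi'(q)\lambda_{\sqrt q}\big)\dd q .
\]
Therefore
\begin{equation}\label{eq:fluxp}
\lambda_{\sqrt q}=-2f'(q)=2e^{-H-s(q-\ell)}\big(sp(q)-p'(q)\big).
\end{equation}
By \eqref{eq:par} and \eqref{eq:p}, $\lambda_L=\lambda^\circ(1+O(1/z))$, so $\lambda_L\asymp\lambda^\circ$ once $z_1$ is large. Now \eqref{eq:size} follows from \eqref{eq:lam0}, \eqref{eq:beta} and Lemma~\ref{lem:fi}(ii). If $|q-\ell|\le Lz^{-3}$, then $s|q-\ell|\le Cz^{-2}$ and $|q-\ell|/b\le Cz^{-3}$. So \eqref{eq:stable} follows from \eqref{eq:p} and \eqref{eq:fluxp}.

\emph{Third step: a test function.} Let $\varphi:=(1-h)_+\in\cC_L$. By \eqref{eq:change},
\[
\cE(\varphi)=2s^2\int_{\Omega_L}x^\tp Dx\,h^2\dd\mu=2s^2e^{-H}\int_0^\ell e^{-sy}p(\ell-y)\dd y .
\]
For $y\le b/2$ we have $p(\ell-y)=p(\ell)-yp'(\ell)+O(p(\ell)y^2/b^2)$. The range $y>b/2$ contributes at most $C\ell e^{-sb/2}\le Cb\,p(\ell)e^{-sb/2}$ to the last integral. That integral therefore equals
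\[
\frac{p(\ell)}s-\frac{p'(\ell)}{s^2}+O\Big(\frac{p(\ell)}{s\,(sb)^2}\Big).
\]
Comparison with \eqref{eq:fluxp} gives
\begin{equation}\label{eq:energy}
\cE(\varphi)=\lambda_L\big(1+O(z^{-2})\big).
\end{equation}
Let $\Lambda=\{|x|\ge R+z/2\}$. Then $\mu(\Lambda)\le e^{-cz^2}$ by \eqref{eq:gauss}. Outside $\Lambda$ we have $\ell-|x|^2\ge zL/2$, so $h\le e^{-cz^2}$. In particular,
\begin{equation}\label{eq:mass}
\int\varphi\dd\mu=1+O(z^{-2}).
\end{equation}

\emph{Fourth step: the residual.} Direct differentiation gives $\cL h=sVh$, where
\[
V=\tr D-2x^\tp Ax+2s\,x^\tp Dx=2\big(\tr M-x^\tp M\Sigma_s^{-1}x\big).
\]
The second expression uses $A=M\Sigma_s^{-1}+2sM$ and $M+M^\tp=D$. In terms of $g$, we have $V=2(\tr K-g^\tp Kg)$ with $K=\Sigma_s^{1/2}M\Sigma_s^{-1/2}$. Thus $V$ is centered under $\mu_s$, and
\[
\|V\|_{L^2(\mu_s)}\le C\|K\|_F\le C\|\Sigma_s^{1/2}\|_F\,\|M\|\,\|\Sigma_s^{-1/2}\|\le CL ,
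\]
because $\Sigma_s\succeq\Sigma\succeq cI$. By \eqref{eq:hyper}, $\|V^2\|_{L^2(\mu_s)}\le C\ell$. Lemma~\ref{lem:local}(i) with $P=V^2$ and \eqref{eq:lam0} now give
\[
\int_{\Omega_L}(\cL h)^2\dd\mu=s^2e^{-H}\int_0^\ell e^{-sy}p_{V^2}(\ell-y)\dd y\le Cs^2\ell e^{-H}\Big(\frac1{sb}+e^{-sb/2}\Big)\le C\lambda_L .
\]
Outside $\Lambda$ we have the better bound
\[
\int_{\R^d\setminus\Lambda}(\cL h)^2\dd\mu\le s^2e^{-H}e^{-cz^2}\int V^2\dd\mu_s\le Cz^{-2}\lambda_L .
\]
Both bounds hold for $\cL^*h$ as well, since passing to $\cL^*$ only replaces $M$ by $M^\tp$.

Let $w\in\cC_L$ have $\mu$-mean zero. Then $\int w^2\dd\mu\le C\cE(w)$ by \eqref{eq:gauss}, and $\int_\Lambda w^2\dd\mu\le Cz^{-2}\cE(w)$ by Lemma~\ref{lem:fi}(i). By \eqref{eq:form}, $\cE(\varphi,w)=\int_{\Omega_L}w\,\cL h\dd\mu$ and $\cE(w,\varphi)=\int_{\Omega_L}w\,\cL^*h\dd\mu$. Cauchy--Schwarz, applied separately on $\Lambda$ and on its complement, yields
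\begin{equation}\label{eq:key}
|\cE(\varphi,w)|+|\cE(w,\varphi)|\le Cz^{-1}\big(\lambda_L\cE(w)\big)^{1/2}.
\end{equation}

\emph{Fifth step: conclusion.} Write $u=\gamma\varphi+w$ with $\gamma=\bar u/\int\varphi\dd\mu$, so that $w$ has mean zero. By \eqref{eq:avp}, $\cE(u,w)=0$, that is, $\cE(w)=-\gamma\cE(\varphi,w)$. So \eqref{eq:key} gives $\cE(w)^{1/2}\le C\gamma z^{-1}\lambda_L^{1/2}$. Using \eqref{eq:avp}, \eqref{eq:energy} and \eqref{eq:key} once more,
\[
\int\varphi\dd\mu=\cE(u,\varphi)=\gamma\cE(\varphi)+\cE(w,\varphi)=\gamma\lambda_L\big(1+O(z^{-2})\big).
\]
By \eqref{eq:mass}, this shows $\lambda_L\bar u=1+O(z^{-2})$ for $z\ge z_1$, after enlarging $z_1$. The bound on $S_L$ in \eqref{eq:stat} follows from Lemma~\ref{lem:fi}(iii), since $\bar u^{-1/2}\le Cz^{-2}$ by \eqref{eq:size}.
\end{proof}

\subsection{Exit from a fixed starting point}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
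Write $\tau=\tau_L$, $T=t_L$, $\vartheta=L^2/R^2$ and $\zeta=R-L\ge1$, so that $\varepsilon=\vartheta/\zeta\le\vartheta\le1$. By \eqref{eq:m},
\begin{equation}\label{eq:sub}
\min(T,1)\asymp\vartheta,\qquad\delta(T)=R^2-L^2\asymp\zeta\sqrt d .
\end{equation}

\emph{First step: late exits.} If $\tau>T+r$ and $\Delta^0_{T+r/2}\le R$, then $|Y|<R+1$ on $[T+r/2,T+r]$. By Proposition~\ref{prop:stat} and \eqref{eq:Delta},
\[
\P^0(\tau>T+r)\le S_{R+1}(r/2)+R^{-1}\E\Delta^0_{T+r/2}\le C\zeta e^{-cr}.
\]
If $4\|A\|L^2\le\tr D$, Lemma~\ref{lem:small} gives $\sup_x\E^x\tau\le C\vartheta$, and the Markov property gives $\P^0(\tau>r)\le2e^{-cr/\vartheta}$. Otherwise $\vartheta\ge c$. In both cases,
\begin{equation}\label{eq:late1}
\P^0(\tau>T+r)\le C\zeta e^{-cr/\vartheta}.
\end{equation}
Next let $r'=\min(r,\vartheta)$. If $\tau>T+r$, then $-N^0_{T+r'}\ge m(T+r')-m(T)\ge cr'\delta(T)$. By \eqref{eq:N} and \eqref{eq:sub},
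\begin{equation}\label{eq:late2}
\P^0(\tau>T+r)\le C(\varepsilon/r')^9 .
\end{equation}
For $r\ge\vartheta$, the geometric mean of \eqref{eq:late1} and \eqref{eq:late2} is $C\zeta^{-4}e^{-cr/\vartheta}$. Hence
\[
\E^0(\tau-T)_+^4\le\varepsilon^4+C\int_\varepsilon^\vartheta r^3(\varepsilon/r)^9\dd r+C\zeta^{-4}\int_\vartheta^\infty r^3e^{-cr/\vartheta}\dd r\le C\varepsilon^4 .
\]

\emph{Second step: early exits.} Let $U=(m(T)-m(\tau))_+/\delta(T)$. By \eqref{eq:m}, $U\ge c(T-\tau)_+$. On $\{\tau\le T\}$ we also have $U=N^0_\tau/\delta(T)$. For integers $0\le k\le T$, let $I_k=[(T-k-1)_+,T-k]$ and $U_k=\sup_{I_k}|N^0|/\delta(T)$. Then $\|U_k\|_6\le C\varepsilon$ by \eqref{eq:N} and \eqref{eq:sub}. If $\tau\in I_k$, then $ck\le U\le U_k$. Thus
\[
\E U^4\le\E U_0^4+C\sum_{1\le k\le T}k^{-2}\,\E U_k^6\le C\varepsilon^4 .
\]
Together with the first step, this proves $\|\tau-T\|_4\le C\varepsilon$.

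\emph{Third step: the mean.} Optional stopping in \eqref{eq:ito} and $\E G_t=0$ give
\[
m(T)-\E^0m(\tau)=\E^0\int_0^\tau G_t\dd t=\int_0^\infty\E^0\big[G_t(\mathbf 1_{t<\tau}-\mathbf 1_{t<T})\big]\dd t .
\]
The two indicators differ only if $|\tau-T|\ge|t-T|$, which has probability at most $C\min(1,\varepsilon^4/|t-T|^4)$. Also $\|G_t\|_4\le C\sqrt d\,(\vartheta+|t-T|)$ by \eqref{eq:G}. H\"older's inequality yields
\begin{equation}\label{eq:bias}
|\E^0m(\tau)-m(T)|\le C\sqrt d\int_0^\infty(\vartheta+r)\min(1,\varepsilon^3/r^3)\dd r\le C\sqrt d\,\vartheta\varepsilon\le C\delta(T)\varepsilon^2 .
\end{equation}
By \eqref{eq:m}, $|m''|\le C\delta(T)$ on $[T,\infty)$ and $|(m^{-1})''|\le C\delta(T)^{-2}$ on $[0,L^2]$. Taylor's formula, applied to $m$ if $\tau\ge T$ and to $m^{-1}$ if $\tau<T$, gives
\[
\Big|\tau-T-\frac{m(\tau)-m(T)}{m'(T)}\Big|\le C\big((\tau-T)^2+U^2\big).
\]
Take expectations and use \eqref{eq:bias} and $m'(T)\asymp\delta(T)$.
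\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)--(d)]
Put $z_0=\max(z_1+1,3)$. In the first three steps, $z=L-R\ge z_0$, $\tau=\tau_L$ and $\lambda=\lambda_L$.

\emph{First step: comparison with equilibrium.} Suppose that $x$ and $t$ satisfy
\begin{equation}\label{eq:cond}
\delta_x(t)+\delta_x(t)^{1/2}\le C_0Lz^{-11},\qquad\P^x(\tau\le t)\le C_0z^{-8}.
\end{equation}
We claim that, with constants that may also depend on $C_0$,
\begin{equation}\label{eq:claim}
|\lambda\E^x(\tau-t)_+-1|+\sup_{r\ge0}|\P^x(\tau>t+r)-e^{-\lambda r}|\le Cz^{-2}.
\end{equation}
Let $\omega=Lz^{-3}$ and $L_\pm=(L^2\pm\omega)^{1/2}$. Since $|L_\pm-L|\le1$, Proposition~\ref{prop:stat} applies to $L_\pm$, and $\lambda_{L_\pm}=\lambda(1+O(z^{-2}))$ by \eqref{eq:stable}. By \eqref{eq:Delta}, $\P(\Delta^x_{t+r}>\omega)\le Cz^{-8}e^{-cr}$. Comparing $X^x$ with $Y$ on $[t,t+r]$ gives
\begin{equation}\label{eq:sandwich}
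S_{L_-}(r)-Cz^{-8}\le\P^x(\tau>t+r)\le S_{L_+}(r)+Cz^{-8}.
\end{equation}
With \eqref{eq:stat}, this bounds the supremum in \eqref{eq:claim}. Comparing on $[t+r/2,t+r]$ instead, and using \eqref{eq:size}, gives
\[
\P^x(\tau>t+r)\le S_{L_+}(r/2)+Ce^{-cr}\le Ce^{-c\lambda r/z^2}.
\]
The functions $S_{L_\pm}$ obey the same bound. So each of the three survival functions in \eqref{eq:sandwich} has integral $O(z^{-2}/\lambda)$ over $r\ge z^6/\lambda$. Integrating \eqref{eq:sandwich} over $r\le z^6/\lambda$, we get
\[
\E^\mu\tau_{L_-}-Cz^{-2}/\lambda\le\E^x(\tau-t)_+\le\E^\mu\tau_{L_+}+Cz^{-2}/\lambda .
\]
Now \eqref{eq:claim} follows from \eqref{eq:stat}.

\emph{Second step: part (c).} Take $x=0$ and $t=t_*+C_1\log z$, with $C_1$ so large that $\delta(t)\le CRz^{-22}$. This gives the first condition in \eqref{eq:cond}. For an integer $0\le k\le t_*$, on $[(t_*-k-1)_+,t_*-k]$ we have
\[
L^2-m=(L^2-R^2)+\delta\ge cR(z+k).
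\]
By \eqref{eq:N}, $\tau$ falls in this interval with probability at most $C(z+k)^{-9}$. Likewise, each of the $O(\log z)$ unit intervals covering $[t_*,t]$ contributes at most $Cz^{-9}$. Summation gives the second condition, so \eqref{eq:claim} holds.

If $R>1$, part (a) for the radius $R-1$ and monotonicity give
\begin{equation}\label{eq:early}
\E^0(t_*-\tau_{L'})_+\le C\qquad\text{for all }L'\ge R-1 .
\end{equation}
If $R\le1$, this is trivial because $t_*=0$. Therefore
\[
\E^0\tau=t+\E^0(\tau-t)_+-\E^0(t-\tau)_+=t_*+\E^0(\tau-t)_++O(\log z).
\]
Since $\lambda\log z\le Cz^{-2}$ by \eqref{eq:size}, the estimate for the mean follows from \eqref{eq:claim}. For $r\ge t-t_*$, so does the estimate for the law, because a shift by $t-t_*$ changes $e^{-\lambda r}$ by at most $C\lambda\log z$. For $r<t-t_*$, both $\P^0(\tau>t_*+r)$ and $e^{-\lambda r}$ are $1-O(z^{-2})$.

\emph{Third step: part (d).} Letting time tend to infinity in the hypothesis gives $R^2\le(1-\alpha)L^2$, so $\alpha L/2\le z\le L$. Also $|x|<L$, so $\delta_x(t)\le CL^2e^{-ct}$. Choose $t=C_2\log L$ with $\delta_x(t)\le CL^{-22}$. An exit requires $N^x\ge\alpha L^2$, so \eqref{eq:N} gives $\P^x(\tau\le t)\le C(t+1)(\alpha L)^{-9}\le C_\alpha z^{-8}$. Thus \eqref{eq:cond} holds with $C_0=C_\alpha$. Since $0\le\E^x\tau-\E^x(\tau-t)_+\le t$ and $\lambda t\le C_\alpha L^{-2}$, part (d) follows from \eqref{eq:claim}.

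\emph{Fourth step: part (b).} For $R-1\le L\le R+z_0$, part (c) and \eqref{eq:size} give $\E^0\tau_L\le\E^0\tau_{R+z_0}\le t_*+C$. Combine this with \eqref{eq:early} and $|\tau_L-t_*|=\tau_L-t_*+2(t_*-\tau_L)_+$.
\end{proof}

\subsection{Scaling for $d\to\infty$ at arbitrary radius}\label{sec:scaling}

The three regimes combine into one approximation. Define
\[
T_L:=\begin{cases}t_L,&L\le R-1,\\ t_*,&R-1<L<R+z_0,\\ t_*+1/\lambda_L,&L\ge R+z_0.\end{cases}
\]

\begin{corollary}\label{cor:uniform}
Under \eqref{eq:H}, for all $d\ge d_0(\kappa)$,
\[
\sup_{L>0}\left|\frac{\E^0\tau_L}{T_L}-1\right|\le\frac{C}{\log\log d}.
\]
For $L\le R-1$ and for $L\ge R+z_0$, the relative error is also at most $C|L-R|^{-2}$, in every dimension. In particular, it is at most $C_\alpha/d$ when $|L/R-1|\ge\alpha>0$ and $d$ is large.
\end{corollary}

\begin{proof}
The bound $C|L-R|^{-2}$ follows from Theorem~\ref{thm:main}(a) and (c), since $t_L\ge c(L/R)^2$. It proves the uniform bound when $|L-R|^2\ge c_1\log\log d$, for any fixed $c_1>0$ and large $d$. For the remaining radii, \eqref{eq:m} gives $T_L\ge c\log d$. By Theorem~\ref{thm:main} and \eqref{eq:size}, the additive error there is at most $Ce^{Cc_1\log\log d}$, which is at most $C\sqrt{\log d}$ if $c_1$ is small.
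\end{proof}

The flux has a closed-form approximation in terms of the matrices.

\begin{corollary}\label{cor:saddle}
Assume \eqref{eq:H} and $L\ge R+z_0$. Let $s$ and $H$ be as in \eqref{eq:tilt}, and put
\[
K_L:=\frac{\sqrt\pi\,\|\Sigma_s\|_F}{s\,\tr(D\Sigma_s)}\,e^{H},\qquad\eta:=\frac{\|\Sigma_s\|}{\|\Sigma_s\|_F}.
\]
Then $K_L\asymp1/\lambda_L$ and
\[
\E^0\tau_L=t_*+K_L\Big(1+O\big((L-R)^{-2}+\eta^2\big)\Big).
\]
\end{corollary}

\begin{proof}
We use the notation of the proof of Proposition~\ref{prop:stat}. Since $\tr(D\Sigma_s)\asymp\ell$, we have $1/K_L\asymp\lambda^\circ\asymp\lambda_L$. The off-diagonal terms of $x^\tp Dx$ do not contribute to $p$, by the symmetries $g_i\mapsto-g_i$. So $p=\sum_iD_{ii}a_i\,p_{g_i^2}$, where $\sum_iD_{ii}a_i=\tr(D\Sigma_s)$. Lemma~\ref{lem:local}(ii) and \eqref{eq:fluxp} give $\lambda_LK_L=1+O(\eta^2+\eta/(sb))=1+O(\eta^2+z^{-2})$. Now apply Theorem~\ref{thm:main}(c).
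\end{proof}

Finally, we identify the range of validity of \eqref{eq:kopl}. The driftless process $x+D^{1/2}B_t$ has MFET $(L^2-|x|^2)/\tr D$.

\begin{corollary}\label{cor:BM}
Let $A$, $D$ and $L$ depend on $d$, and assume \eqref{eq:H} with a fixed $\kappa$. If $L=o(\sqrt d)$, then
\begin{equation}\label{eq:BM}
\E^x\tau_L\sim\frac{L^2-|x|^2}{\tr D}\qquad\text{as }d\to\infty,\text{ uniformly in }|x|<L .
\end{equation}
Conversely, if $A+A^\tp\succeq\kappa^{-1}I$ and \eqref{eq:BM} holds at $x=0$, then $L=o(\sqrt d)$.
\end{corollary}

\begin{proof}
The first statement follows from Lemma~\ref{lem:small}. For the converse, suppose that $L^2/\tr D\ge a>0$ along a subsequence. The assumption on $A$ gives $m'(t)=\|e^{-tA}D^{1/2}\|_F^2\le e^{-t/\kappa}\tr D$. If $L\le R-1$, then
\[
a\le L^2/\tr D\le\kappa(1-e^{-t_L/\kappa}).
\]
So $t_L\ge a$, and $T_L\tr D/L^2\ge(a/\kappa)/(1-e^{-a/\kappa})>1$. If $L>R-1$, then $L^2/\tr D\le C(1+(L-R)_+^2/d)$, which is $o(T_L)$ by \eqref{eq:size} and $t_*\to\infty$. In either case \eqref{eq:BM} contradicts Corollary~\ref{cor:uniform}.
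\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{What does the theorem give for the isotropic OUP?} Let $A=\theta I$ and $D=\sigma^2I$, and put $y=\theta L^2/\sigma^2$. Then $R^2=\sigma^2d/(2\theta)$, $m(t)=R^2(1-e^{-2\theta t})$ and $\lambda_L=2\theta(1-R^2/L^2)\,y^{d/2}e^{-y}/\Gamma(d/2)$, where $\Gamma$ is the Gamma function. For $L=\rho R$ with $\rho>0$ fixed, Theorem~\ref{thm:main} and Stirling's formula give
\[
2\theta\,\E^0\tau_L=\begin{cases}
-\log(1-\rho^2)+O_\rho(1/d),&\rho<1,\\[3pt]
\frac12\log d+O(1),&\rho=1,\\[3pt]
\dfrac{\rho^2}{\rho^2-1}\sqrt{\dfrac{4\pi}{d}}\;e^{\frac d2(\rho^2-1-\log\rho^2)}\big(1+O_\rho(1/d)\big),&\rho>1.
\end{cases}
\]
The Brownian value is $\rho^2$, the first term in the expansion of $-\log(1-\rho^2)$. For $\rho>1$, the small-noise Arrhenius exponent would be $d\rho^2/2$. The true exponent is smaller by a multiple of $d$, so the fixed-dimension Arrhenius law cannot be used on this scale.

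\paragraph{Are the error terms needed?} In the isotropic case, expanding the incomplete Gamma function in \citet[Theorem~4]{KOPL23} gives
\[
2\theta\,\E^0\tau_L=\sum_{k\ge1}\frac{y^k}{k\cdot\frac d2(\frac d2+1)\cdots(\frac d2+k-1)},\qquad\text{whereas}\qquad2\theta\,t_L=\sum_{k\ge1}\frac{y^k}{k\,(d/2)^k}\quad(L<R).
\]
Comparing term by term and keeping only $k=2$ shows $2\theta(t_L-\E^0\tau_L)\ge(L/R)^4/(d+2)$. Hence the error $\varepsilon^2$ in Theorem~\ref{thm:main}(a) has the optimal order when $L/R$ stays away from $1$. The term $\eta^2$ in Corollary~\ref{cor:saddle} cannot be dropped either: for $d=1$, \eqref{eq:fluxp} gives $\lambda_LK_L\to\sqrt{2/e}$ as $L\to\infty$. This is why the main theorem is stated with the flux, which remains accurate when one direction dominates the exit.

\paragraph{Does irreversibility matter?} By \eqref{eq:fluxp}, $\lambda_L$ is determined by $D$ and $\Sigma$. Changing the antisymmetric part of $M$, while keeping $D$, $\Sigma$ and \eqref{eq:H}, therefore leaves the leading escape rate above the window unchanged. In our approximation $T_L$, the irreversible part of the drift enters only through the deterministic times $t_L$ and $t_*$.

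\paragraph{What is not covered?} We have not tracked the dependence on $\kappa$, so degenerate noise and conditioning that deteriorates with $d$ are excluded. Inside the critical window we do not identify the bounded correction to $t_*$. Starting points other than the origin are treated only in Lemma~\ref{lem:small}, Theorem~\ref{thm:main}(d) and Corollary~\ref{cor:BM}.

\section{Conclusion}\label{sec:conclusion}

For OUPs that satisfy \eqref{eq:H} and start at the origin, Theorem~\ref{thm:main} describes the first exit time from every centered ball, with constants independent of the dimension. The exit is governed by deterministic relaxation below the radius $\sqrt{\tr\Sigma}$, takes a time of order $\log d$ at that radius, and requires an additional, approximately exponential waiting time above it. Corollary~\ref{cor:uniform} joins these regimes into one asymptotic equivalent. The Brownian behavior found by \citet{KOPL23} is the part $L=o(\sqrt d)$ of this picture.

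\end{document}
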